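# Neuron pruning bounds for deep networks without dependence on depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer can be reduced to $k$ neurons at a mean squared error of order $1/k$. Known extensions to $L$ hidden layers add up the layerwise errors, so the width they require grows like $L^2$. We show that this dependence on depth can be removed. If the weight matrices have stable rank at most $\rho$, then $O(\rho/\varepsilon^2)$ neurons per layer give root mean squared error $\varepsilon$, relative to the product of the operator norms. This holds for every depth, input distribution and 1-Lipschitz activation, and we prove a matching lower bound for polynomially small $\varepsilon$. For ReLU networks, we also give data-free guarantees. In particular, width $O(\rho^2\varepsilon^{-2}\log^2(2/\varepsilon))$ suffices for uniform approximation on the unit ball, in any input dimension.

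## 1 Introduction

Neuron pruning is used to reduce the cost of running a trained network. It is also a basic tool in approximation theory and in compression-based analyses of generalization. For one hidden layer, Maurey's sampling argument gives a dimension-free rate (Pisier, 1981; Barron, 1993). Deep networks are harder, because an error made in one layer changes the input of every later layer.

Consider the network with $L$ hidden layers given by
$$
z_1=W_0x+b_0,\qquad z_{l+1}=W_l\,\sigma(z_l)+b_l\quad(1\le l\le L),\qquad f(x)=z_{L+1}. \tag{1}
$$
Write $\Lambda=\prod_{l=0}^L\|W_l\|$, and let $\rho_l=\|W_l\|_F^2/\|W_l\|^2$ be the stable rank of $W_l$. We look for a narrow network $\hat f$ of the same depth such that
$$
\mathbb E\|\hat f(X)-f(X)\|^2\le\varepsilon^2\Lambda^2\,\mathbb E\|X-\mathbb EX\|^2
\qquad\text{or}\qquad
\sup_{\|x\|\le1}\|\hat f(x)-f(x)\|\le\varepsilon\Lambda. \tag{2}
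$$
Must the width of $\hat f$ grow with $L$? We prove that it need not, for either guarantee.

**Related work.** The closest result is the sparsification lemma of Hsu et al. (2021, Section 3.3). For homogeneous activations and a fixed data set, they sample $k_l$ neurons in layer $l$ and obtain relative error $\sum_l\sqrt{\rho_l/k_l}$. This calls for width $L^2\rho/\varepsilon^2$ when all stable ranks equal $\rho$.

Errors also grow with depth in the path sampling bound of Barron and Klusowski (2018), the compression schemes of Arora et al. (2018) and Baykal et al. (2019), and the finite-width approximation theorem of Chen (2024). Mussay et al. (2020) give data-independent guarantees layer by layer. Wang et al. (2026) prove width-independent compressibility while treating depth as a constant. The recent preprint arXiv:2612.08890 studies networks with Frobenius and operator norm constraints, as we do, and bounds their sample complexity. We know of no earlier bound for (2) in which the width is controlled by the stable ranks and the accuracy alone.

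**Main contributions and techniques.** We obtain the first guarantee in (2) with width $O(\rho/\varepsilon^2)$ (Theorem 1) and the second with width $\tilde O(\rho^2/\varepsilon^2)$ (Theorem 3). The first bound is optimal. The second is optimal in $\varepsilon$ up to logarithms (Theorem 4).

Two observations drive the proofs. First, conditionally centered errors add in squares, even when nonlinear contractions act between them. Second, a layer of small stable rank can preserve only a few directions. If those directions are handled separately, the noise from sampling the rest is bounded by the energy that the layer loses, and these losses telescope.

Several ingredients come from earlier work. Our exponential bounds use an inequality of Pinelis (1994), interleaved with contractions as in the self-normalized supermartingale of Martinez-Taboada et al. (2025). Sampling the residual of a low-rank approximation is standard in numerical linear algebra (Deshpande et al., 2006; Meyer et al., 2021). For products of linear maps, errors have been charged to a loss of norm in the study of pseudorandomness (Braverman et al., 2014; Ahmadinejad et al., 2023).

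## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences. For a random vector $Z$, let $\mathbb V(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. If $Z'$ is an independent copy, then $\mathbb V(Z)=\frac12\mathbb E\|Z-Z'\|^2$. Hence 1-Lipschitz maps do not increase $\mathbb V$.

### 2.1 Supermartingales and vector-valued concentration

**Fact 1** (Ville, 1939). *A nonnegative supermartingale $(M_l)_{l\ge1}$ satisfies $\mathbb P(\sup_l M_l\ge a)\le \mathbb EM_1/a$ for all $a>0$.*

**Fact 2** (Pinelis, 1994, Theorem 3.2 and its proof). *Let $v$ be a fixed vector and $\zeta$ a bounded, centered random vector in a Hilbert space. Then*
$$
\mathbb E\cosh\|v+\zeta\|\le\Big(1+\mathbb E\big[e^{\|\zeta\|}-1-\|\zeta\|\big]\Big)\cosh\|v\|.
$$

### 2.2 Column selection and covering numbers

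**Fact 3** (Guruswami and Sinop, 2012). *Let $c\ge r\ge1$ be integers. Every real matrix $M$ has a set of at most $c$ columns such that the projector $\Pi$ onto their span satisfies*
$$
\|M-\Pi M\|_F^2\le\frac{c+1}{c+1-r}\,\min_{\operatorname{rank}N\le r}\|M-N\|_F^2 .
$$
*Such a set can be found in deterministic polynomial time.*

**Fact 4** (Sudakov's inequality; Ledoux and Talagrand, 1991, Chapter 3). *The image of the Euclidean unit ball under a matrix $M$ can be covered by $\exp(C\|M\|_F^2/t^2)$ balls of radius $t$.*

## 3 Problem statement

We consider networks (1) with arbitrary widths, arbitrary biases and nonzero weight matrices. The activation acts coordinatewise. We put $\rho=\max_l\rho_l\ge1$ and use one of two assumptions.

**Assumption 1.** *The activation $\sigma$ is 1-Lipschitz.*

**Assumption 2.** *The activation $\sigma$ is 1-Lipschitz and nondecreasing.*

A *pruning* selects a set of neurons in each hidden layer. It replaces $z_{l+1}$ by an affine function of the outputs of the neurons selected in layer $l$. The other neurons are never evaluated.

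In the data-free results, we also allow a few *linear units* in each layer. These output linear functions of the pre-activation vector. For the ReLU, $t=\sigma(t)-\sigma(-t)$, so a linear unit costs two neurons and the result is an ordinary ReLU network.

Under Assumption 2, it is convenient to normalize. Let $c_l=\prod_{j<l}\|W_j\|$, and let $z_l^0$ be the value of $z_l$ at $x=0$. Replace $z_l$ by $(z_l-z_l^0)/c_l$ and $W_l$ by $W_l/\|W_l\|$, and set $\sigma_l(z)=(\sigma(c_lz+z_l^0)-\sigma(z_l^0))/c_l$. Then $f(x)=f(0)+\Lambda z_{L+1}$, where
$$
z_1=W_0x,\qquad z_{l+1}=F_l(z_l):=W_l\sigma_l(z_l),\qquad \|W_l\|\le1,\qquad\|W_l\|_F^2\le\rho. \tag{3}
$$
Each coordinate function of $\sigma_l$ is nondecreasing, 1-Lipschitz and zero at zero. We say that any network with these properties is in *normal form*. The change of variables is affine and coordinatewise, so a pruning of (3) gives a pruning of (1) of the same size.

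## 4 Main results

Section 4.1 treats mean squared error. Section 4.2 constructs a data-free scheme and a supermartingale that controls its error. Section 4.3 derives the uniform guarantee, and Section 4.4 gives lower bounds.

### 4.1 Charging the sampling noise to the lost variance

**Lemma 1.** *Let $H$ be a square-integrable random vector in $\mathbb R^m$. Let $W\neq0$ satisfy $\|W\|\le1$ and $\|W\|_F^2\le\rho$, and let $k\ge1$ be an integer. There is a random affine map $A$, independent of $H$, that reads at most $2\lceil\rho\rceil-1+k$ coordinates and satisfies*
$$
\mathbb E A(h)=Wh\ \text{ for all }h,\qquad
\mathbb E\|A(H)-WH\|^2\le\frac{2\rho}{k}\big(\mathbb V(H)-\mathbb V(WH)\big).
$$

*Proof.* Let $\Sigma$ be the covariance of $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $r=\lceil\rho\rceil$. Since $0\preceq W^\top W\preceq I$ and $\operatorname{tr}W^\top W\le r$,
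$$
\mathbb V(WH)=\operatorname{tr}(W^\top W\Sigma)\le\sum_{j\le r}\lambda_j .
$$
The columns of $\Sigma^{1/2}$ have the same Gram matrix as the centered coordinates of $H$. Apply Fact 3 to $\Sigma^{1/2}$ with $c=2r-1$. We obtain an affine map $\pi:\mathbb R^m\to\mathbb R^m$, reading at most $2r-1$ coordinates, whose residual $R(h)=h-\pi(h)$ satisfies
$$
\mathbb E\|R(H)\|^2\le2\sum_{j>r}\lambda_j\le2\big(\mathbb V(H)-\mathbb V(WH)\big).
$$
Let $u_i$ be the columns of $W$. Draw $i_1,\dots,i_k$ independently with probabilities $p_i=\|u_i\|^2/\|W\|_F^2$, and set
$$
A(h)=W\pi(h)+\frac1k\sum_{s=1}^k\frac{u_{i_s}R_{i_s}(h)}{p_{i_s}}.
$$
This has mean $Wh$, and its variance is at most $\|W\|_F^2\|R(h)\|^2/k$. ∎

**Theorem 1** (Depth-free pruning). *Let Assumption 1 hold, let $X$ be square integrable, and let $\varepsilon>0$. There is a pruning $\hat f$ that keeps at most $6\rho_l+2\rho_l/\varepsilon^2$ neurons in hidden layer $l$ and satisfies*
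$$
\mathbb E\|\hat f(X)-f(X)\|^2\le\varepsilon^2\Lambda^2\,\mathbb V(X).
$$
*If $X$ is uniform on a given data set, $\hat f$ can be found deterministically with polynomially many arithmetic operations.*

*Proof.* Write $Z_l=z_l(X)$. We construct pruned pre-activations $\hat Z_l$, starting from $\hat Z_1=Z_1$, and track
$$
\Phi_l=\mathbb E\|\hat Z_l-Z_l\|^2+\varepsilon^2\,\mathbb V(\hat Z_l).
$$
Initially, $\Phi_1\le\varepsilon^2\|W_0\|^2\mathbb V(X)$. It therefore suffices to arrange that $\Phi_{l+1}\le\|W_l\|^2\Phi_l$.

Suppose that the earlier layers have been fixed. Apply Lemma 1 with $H=\sigma(\hat Z_l)$, $W=W_l/\|W_l\|$ and $k=\lceil2\rho_l(1+\varepsilon^{-2})\rceil$. Set $\hat Z_{l+1}=\|W_l\|A(H)+b_l$ and $D=\mathbb V(H)-\mathbb V(WH)\ge0$. Since $A$ is unbiased, the cross terms vanish when we average over $A$. Hence
$$
\begin{aligned}
\frac{\mathbb E_A\Phi_{l+1}}{\|W_l\|^2}
&\le\mathbb E\|W(\sigma(\hat Z_l)-\sigma(Z_l))\|^2+\varepsilon^2\,\mathbb V(WH)+(1+\varepsilon^2)\frac{2\rho_l}{k}D\\
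&\le\mathbb E\|\hat Z_l-Z_l\|^2+\varepsilon^2\big(\mathbb V(WH)+D\big)\le\Phi_l .
\end{aligned}
$$
The last step uses $\mathbb V(H)\le\mathbb V(\hat Z_l)$. Fix a realization of $A$ for which $\Phi_{l+1}$ is at most its average. The number of neurons kept is at most
$$
2\lceil\rho_l\rceil-1+k\le 4\rho_l+2+2\rho_l/\varepsilon^2\le6\rho_l+2\rho_l/\varepsilon^2.
$$

For a finite data set, Fact 3 provides $\pi$ in polynomial time. Moreover, $\Phi_{l+1}$ is a quadratic function of a sum of $k$ independent terms. Its conditional expectation given $i_1,\dots,i_s$ is thus explicit, and we choose the indices one at a time without increasing it. ∎

### 4.2 A data-free supermartingale construction

For monotone activations, the directions that need separate treatment can be read from the weights. Consider a network in normal form (3). Let $P_l$ and $Q_l$ project onto the right and left singular vectors of $W_l$, respectively, whose squared singular values exceed $1/2$. Both have rank at most $2\rho$, and $W_lP_l=Q_lW_l$. Write
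$$
F_l(z)=W_lP_lz+W_lr_l(z),\qquad r_l(z):=\sigma_l(z)-P_lz .
$$

**Lemma 2.** *For all $z,z'$,*
$$
\|F_l(z)-F_l(z')\|^2+\tfrac12\|r_l(z)-r_l(z')\|^2\le\|z-z'\|^2.
$$

*Proof.* Drop the index $l$, and put $a=z-z'$ and $h=\sigma(z)-\sigma(z')$. Each $h_i$ lies between $0$ and $a_i$, so $\|a-h\|^2\le\|a\|^2-\|h\|^2$. The definition of $P$ gives $\|(I-P)h\|^2\le2(\|h\|^2-\|Wh\|^2)$. Therefore
$$
\|h-Pa\|^2=\|(I-P)h\|^2+\|P(h-a)\|^2\le2\big(\|a\|^2-\|Wh\|^2\big).\qquad∎
$$

**The sampling scheme.** Fix an integer $k$. We construct maps $\hat z_l(x)$ and $t_l(x)$, and matrices $B_l$, such that
$$
\hat z_l=Q_{l-1}\hat z_l+(I-Q_{l-1})B_lt_l,\qquad\|B_l\|_F^2\le2\rho. \tag{4}
$$
Start with $\hat z_1=W_0x$, $t_1=x$ and $B_1=W_0$. At layer $l$, let $u_i$ be the columns of $W_l$, and define
$$
\omega_i^2=\|P_le_i\|^2+\|Q_{l-1}e_i\|^2+\|B_l^\top(I-Q_{l-1})e_i\|^2 .
$$
Since $\sum_i\omega_i^2\le6\rho$, there is a probability vector $p$ with
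$$
p_i\ge\frac{\|u_i\|^2}{2\rho}+\frac{\omega_i^2}{12\rho}. \tag{5}
$$
Draw $i_1,\dots,i_k$ independently from $p$. Let $B_{l+1}$ have columns $u_{i_s}/\sqrt{kp_{i_s}}$, let $t_{l+1}$ have coordinates $r_l(\hat z_l)_{i_s}/\sqrt{kp_{i_s}}$, and set
$$
\hat z_{l+1}=W_lP_l\hat z_l+B_{l+1}t_{l+1}.
$$
Property (4) is preserved, by (5) and $(I-Q_l)W_lP_l=0$. The new layer uses at most $k$ of the original neurons and at most $2\rho$ linear units, which compute $P_l\hat z_l$. Given the earlier draws, $\hat z_{l+1}$ has mean $F_l(\hat z_l)$. Both $\hat z_l$ and $t_l$ vanish at $x=0$.

**Theorem 2.** *Consider a network in normal form. Let $q\ge1$, $\tau\in(0,1]$ and $k\ge600q\rho/\tau$, and put $\kappa=1/256$. For fixed inputs $x,x'$, define*
$$
N_l(x,x')=\|\hat z_l(x)-\hat z_l(x')\|^2+\kappa\|t_l(x)-t_l(x')\|^2 .
$$
*For either of the choices*
$$
\text{(a) }\ \Psi_l=\|\hat z_l(x)-z_l(x)\|^2+\tau N_l(x,0),\qquad\text{(b) }\ \Psi_l=\tau N_l(x,x'),
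$$
*the process $(\Psi_l^q)_{1\le l\le L+1}$ is a nonnegative supermartingale.*

*Proof.* In case (a), put $x'=0$. Condition on the draws before layer $l$, and write $\Delta$ for the difference between values at $x$ and $x'$.

*Step 1: the increments.* Let $R=\Delta\, r_l(\hat z_l)$, and set
$$
\xi_s=\frac1k\Big(\frac{u_{i_s}R_{i_s}}{p_{i_s}}-W_lR\Big),\qquad\beta_s=\frac{\tau\kappa R_{i_s}^2}{kp_{i_s}}.
$$
In case (a), define
$$
v=\big(F_l(\hat z_l(x))-F_l(z_l(x)),\ \sqrt\tau\,\Delta F_l(\hat z_l)\big),\qquad\zeta_s=(\xi_s,\sqrt\tau\,\xi_s).
$$
In case (b), omit the first component of each pair. In both cases, the $\zeta_s$ are independent and centered, and
$$
\Psi_{l+1}=\Big\|v+\sum_s\zeta_s\Big\|^2+\sum_s\beta_s,\qquad\|v\|^2\le\Psi_l-\frac\tau2\|R\|^2,
$$
where the inequality follows from Lemma 2. By (4) and Cauchy–Schwarz,
$$
|R_i|\le|(\Delta\hat z_l)_i|+|(P_l\Delta\hat z_l)_i|\le\omega_i\sqrt{2\|\Delta\hat z_l\|^2+\|\Delta t_l\|^2}\le16\,\omega_i\sqrt{\Psi_l/\tau}.
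$$
If $\Psi_l=0$, then $\Psi_{l+1}=0$. Otherwise, dividing all vectors by $\sqrt{\Psi_l}$, we may assume that $\Psi_l=1$.

Put $D=\tau\|R\|^2$. Inequality (5) implies $\|u_i\|\omega_i\le\sqrt6\,\rho\,p_i$. Together with (5) itself and the bound on $|R_i|$, this gives
$$
\|\zeta_s\|\le\frac{112\rho}{k\sqrt\tau},\qquad
\sum_s\mathbb E\|\zeta_s\|^2\le\frac{4\rho D}{k\tau},\qquad
\beta_s\le\frac{12\rho}k,\qquad
\sum_s\mathbb E\beta_s\le\kappa D. \tag{6}
$$

*Step 2: comparing powers with $\cosh$.* Let $\theta>0$ solve $\theta\tanh\theta=4q$, so that $4q\le\theta\le5q$. Define
$$
\gamma(a)=\log\cosh(\theta\sqrt a)-\log\cosh\theta.
$$
Then $\gamma(1)=0$ and $\gamma'(1)=2q$. The function $\gamma$ is concave in $a$, because $\tanh(u)/u$ decreases. It is convex in $\log a$, because $u\tanh u$ increases. Hence
$$
2q\log a\le\gamma(a)\le2q(a-1). \tag{7}
$$
For $a,\beta\ge0$, it follows that
$$
2q\log(a+\beta)\le2q\log\max\{a,\tfrac1{16}\}+32q\beta\le\gamma(a)+32q\beta. \tag{8}
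$$
For $a<1/16$, the last step uses $2q\log(1/16)\le-5q\le-\theta\le\gamma(a)$.

*Step 3: taking expectations.* Let $a=\|v+\sum_s\zeta_s\|^2$ and $\beta=\sum_s\beta_s$. By (6) and the choice of $k$, we have $\theta\|\zeta_s\|\le1$ and $32q\beta_s\le1$. Apply Fact 2 to the $k$ increments in turn, using $e^u-1-u\le u^2$ on $[0,1]$. With (7) and $\|v\|^2\le1-D/2$, this yields
$$
\mathbb Ee^{\gamma(a)}\le\exp\Big(\gamma(\|v\|^2)+\frac{4\theta^2\rho D}{k\tau}\Big)\le\exp\Big(-qD+\frac{qD}6\Big).
$$
Since $e^u\le1+2u$ on $[0,1]$, we also have $\mathbb Ee^{32q\beta}\le e^{64q\kappa D}=e^{qD/4}$. By (8) and Cauchy–Schwarz,
$$
\mathbb E\Psi_{l+1}^q\le\mathbb E\big[e^{\gamma(a)/2}e^{16q\beta}\big]\le\big(\mathbb Ee^{\gamma(a)}\big)^{1/2}\big(\mathbb Ee^{32q\beta}\big)^{1/2}\le1.\qquad∎
$$

Every exponent in Step 3 is proportional to the loss $D$. A layer that loses no energy therefore costs nothing, and not even $\log L$ appears.

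**Corollary 1.** *Let Assumption 2 hold, let $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$, and run the sampling scheme with $k\ge600\rho\log(1/\delta)/\varepsilon^2$. Then $\hat f=f(0)+\Lambda\hat z_{L+1}$ satisfies, for every fixed $x$,*
$$
\mathbb P\big(\|\hat f(x)-f(x)\|>2\varepsilon\Lambda\|x\|\big)\le\delta .
$$

*Proof.* The case $x=0$ is trivial. Otherwise, take $\tau=\varepsilon^2$ and $q=\log(1/\delta)$ in Theorem 2(a). Since $\Psi_1\le(1+\kappa)\varepsilon^2\|x\|^2$, Fact 1 bounds the probability by $((1+\kappa)/4)^q\le\delta$. ∎

### 4.3 Uniform approximation

**Theorem 3** (Depth-free uniform pruning). *Let Assumption 2 hold, and let $\varepsilon\in(0,1/2]$. There is a pruning $\hat f$ with at most $C\rho^2\varepsilon^{-2}\log^2(2/\varepsilon)$ neurons and $2\rho$ linear units per hidden layer such that*
$$
\sup_{\|x\|\le1}\|\hat f(x)-f(x)\|\le\varepsilon\Lambda .
$$

The proof is in Appendix A.1. A net for the inputs has logarithmic size of order $\rho/\varepsilon^2$, so a direct union bound would lead to the rate $\varepsilon^{-4}$. To avoid this, we prune the first $O(\log(2/\varepsilon))$ layers separately. These layers squeeze the ball into a set of metric entropy $O(\rho\log(2/\varepsilon))$, by an argument familiar from dimension estimates for attractors (Ladyzhenskaya, 1982). Theorem 2 then handles all the remaining layers.

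### 4.4 Lower bounds

The following bounds apply to every network $g$, whatever its depth, weights and activations, provided that its first and last maps are affine. They are proved in Appendix A.2.

**Theorem 4.** *Fix $L\ge1$. In both statements, $f$ is a ReLU network with $L$ hidden layers, $\Lambda=1$, and stable ranks at most $\rho$.*

*(a) For every integer $A\ge2$, there are constants $c_A,C_A>0$, depending only on $A$, with the following property. For all integers $\rho\ge C_A$ and $\rho\le k\le\rho^A$, there are $f$ and a standard Gaussian input $X$ such that every $g$ with at most $k$ units in its last hidden layer satisfies*
$$
\mathbb E\|g(X)-f(X)\|^2\ge c_A\,\frac\rho k\,\mathbb V(X).
$$

*(b) For all $\rho\ge2$ and integers $k\ge\rho$, there is a scalar-valued $f$ such that every $g$ with at most $k$ units in its first hidden layer satisfies*
$$
\sup_{\|x\|\le1}|g(x)-f(x)|\ge\tfrac1{16}\sqrt{\rho/k}.
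$$

Thus, when $\rho$ is large and $\varepsilon$ is small but at least a fixed negative power of $\rho$, the worst-case width for the first guarantee in (2) is $\Theta(\rho/\varepsilon^2)$ at every depth.

### 4.5 Comparison to existing work

Theorem 1 improves the width $L^2\rho/\varepsilon^2$ of Hsu et al. (2021) by a factor of order $L^2$. It also allows biases and does not require homogeneity.

A sharper analysis of plain column sampling would not remove the depth. To see this, let every $W_l$ project onto the vectors that are constant on each of two equal blocks of coordinates. Take the ReLU, no biases, and a positive unit input that is constant on the first block and zero on the second. Here $\rho=2$ and $\Lambda=1$. Sampling $k$ columns by squared norm multiplies the signal in each layer by an independent copy of $\frac2k\mathrm{Bin}(k,\frac12)$. The mean squared error is then $(1+1/k)^L-1$.

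## 5 Applications to weight decay and residual networks

### 5.1 Networks with bounded Frobenius norms

Weight decay controls the product of the Frobenius norms. For this quantity, Theorem 1 gives the Maurey rate at every depth. Chen (2024) obtains a root mean squared error of order $L/\sqrt k$ in the corresponding infinite-width spaces.

**Corollary 2.** *Under Assumption 1, for every square-integrable $X$ and every $k\ge1$, there is a pruning of width at most $k$ with*
$$
\mathbb E\|\hat f(X)-f(X)\|^2\le\frac{8\rho\Lambda^2}{k}\,\mathbb V(X)\le\frac8k\,\mathbb V(X)\prod_{l=0}^L\|W_l\|_F^2 .
$$

*Proof.* If $k\ge8\rho$, apply Theorem 1 with $\varepsilon^2=8\rho/k$. Otherwise, the constant $\mathbb Ef(X)$ suffices, since its error is at most $\Lambda^2\mathbb V(X)$. The second inequality follows from $\rho\le\prod_l\rho_l$. ∎

### 5.2 Residual networks

Let $f$ be the composition of the blocks $y\mapsto y+W_l\sigma(V_ly+b_l)$, for $1\le l\le L$. Put $s_l=\|W_l\|\|V_l\|>0$, and let $\rho_l$ be the stable rank of $W_l$. A pruning keeps the skip connections and replaces each branch by an affine function of some of its neurons.

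**Corollary 3.** *Let Assumption 1 hold, let $X$ be square integrable, and let $\varepsilon>0$. There is a pruning that keeps at most*
$$
6\rho_l+\frac{s_l}{1+s_l}\cdot\frac{2\rho_l}{\varepsilon^2}
$$
*neurons in block $l$ and satisfies $\mathbb E\|\hat f(X)-f(X)\|^2\le\varepsilon^2\,\mathbb V(X)\prod_l(1+s_l)^2$.*

The proof is in Appendix A.3. For example, if $s_l\le1/L$, then $8\rho_l$ neurons per block give mean squared error at most $e^2\mathbb V(X)/L$. At this scaling, the guarantee improves with depth.

## 6 Conclusion

The width needed to approximate a deep network is controlled by its stable ranks and the accuracy, independently of its depth. In mean square, the worst-case width is of order $\rho/\varepsilon^2$.

Two limitations remain. First, Theorems 3 and 4(b) differ by a factor of $\rho\log^2(2/\varepsilon)$, and we do not determine the optimal dependence on $\rho$ for uniform approximation. Second, as in Hsu et al. (2021), errors are measured relative to $\Lambda$, which can be much larger than the Lipschitz constant of $f$. It would be useful to obtain depth-free bounds relative to a sharper certificate of stability.

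## A Proofs

### A.1 Proof of Theorem 3

We first record a standard sampling estimate for one layer.

**Lemma 3.** *Let $\|A\|_F^2\le2\rho$ and $\|W\|_F^2\le\rho$. Let $\phi$ act coordinatewise through 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. For every $k\ge1$, there is a nonnegative diagonal matrix $S$ with at most $k$ nonzero entries such that $\|S^{1/2}A\|_F^2\le4\rho$, $\|WS^{1/2}\|_F^2\le2\rho$, and*
$$
\|A^\top(S-I)A\|+\|W(S-I)W^\top\|+\sup_{\|y\|\le2}\|W(S-I)\phi(Ay)\|\le\frac{C\rho}{\sqrt k}.
$$

*Proof.* Let $a_i$ be the rows of $A$ and $u_i$ the columns of $W$. Choose a probability vector with $p_i\ge\|a_i\|^2/(4\rho)+\|u_i\|^2/(2\rho)$. Draw $i_1,\dots,i_k$ independently from it, and set $S=\frac1k\sum_se_{i_s}e_{i_s}^\top/p_{i_s}$. The two Frobenius bounds hold for every draw.

The matrices $A^\top SA$ and $WSW^\top$ are averages of $k$ independent matrices of Frobenius norm at most $4\rho$, with means $A^\top A$ and $WW^\top$. Hence each of the first two terms has expectation at most $4\rho/\sqrt k$.

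The third term is the supremum, over $\|v\|\le1$ and $\|y\|\le2$, of the centered empirical average of $i\mapsto w_i\,g_v(i)\,h_y(i)$, where
$$
w_i=\frac{2\|u_i\|\|a_i\|}{p_i}\le3\rho,\qquad g_v(i)=\frac{\langle v,u_i\rangle}{\|u_i\|},\qquad h_y(i)=\frac{\phi_i(\langle a_i,y\rangle)}{2\|a_i\|}.
$$
Indices with $u_i=0$ or $a_i=0$ contribute zero. The classes $\{g_v\}$ and $\{h_y\}$ take values in $[-1,1]$. Their Rademacher averages are at most $C/\sqrt k$, by Cauchy–Schwarz and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Writing $4gh=(g+h)^2-(g-h)^2$ and contracting again gives the same bound for their products. By symmetrization, the third term has expectation at most $C\rho/\sqrt k$. Some draw makes the sum of the three terms at most its expectation. ∎

We work in normal form. It suffices to obtain error $C\varepsilon$, since $\varepsilon$ can then be rescaled. Set
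$$
T=\lceil\log_2(2/\varepsilon)\rceil,\qquad\eta=\varepsilon/T,\qquad k=\lceil C_0\rho^2T^2/\varepsilon^2\rceil,
$$
where $C_0$ is a sufficiently large absolute constant.

**Step 1: the input dimension.** Project the input onto the right singular vectors of $W_0$ whose singular values exceed $\varepsilon$. On the unit ball, this changes $z_1$, and hence the output, by at most $\varepsilon$. The projection can be absorbed into the first weight matrix. We may therefore restrict $x$ to the unit ball $\mathcal B$ of a space of dimension $1\le d\le\rho/\varepsilon^2$.

**Step 2: the first $T$ layers.** Put $A_1=W_0$ and $y_0=x$. For $l\le\min\{T,L\}$, apply Lemma 3 to $(A_l,W_l,\sigma_l)$ to obtain $S_l$. For large $C_0$, the error bound in that lemma is at most $\eta$. Define
$$
y_l=S_l^{1/2}\sigma_l(A_ly_{l-1}),\qquad A_{l+1}=W_lS_l^{1/2},\qquad M_l=S_l^{1/2}A_l .
$$
The lemma gives, inductively,
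$$
\|A_l\|_F^2\le2\rho,\qquad\|A_l\|^2\le1+\eta,\qquad\|M_l\|_F^2\le4\rho,\qquad\|M_l\|^2\le1+2\eta.
$$
Since $S_l$ is diagonal and $\sigma_l$ acts coordinatewise,
$$
\|y_l(x)-y_l(x')\|\le\|M_l(y_{l-1}(x)-y_{l-1}(x'))\|. \tag{9}
$$
Thus $y_l$ is Lipschitz with constant at most $(1+2\eta)^{T/2}\le e^\varepsilon\le2$. As $y_l(0)=0$, we have $\|y_l\|\le2$ on $\mathcal B$. Lemma 3 then yields
$$
\|A_{l+1}y_l-z_{l+1}\|\le\eta+\|F_l(A_ly_{l-1})-F_l(z_l)\|\le\eta+\|A_ly_{l-1}-z_l\|.
$$
These layers contribute total error at most $T\eta=\varepsilon$, and the remaining original layers do not increase it. If $L\le T$, we are done. Assume from now on that $L>T$.

**Step 3: squeezing.** Suppose that the values of $y_{l-1}$ on some subset of $\mathcal B$ have diameter at most $D$. By Fact 4, their image under $M_l$ is covered by $e^{C\rho}$ balls of radius $D/4$. By (9), the subset splits into $e^{C\rho}$ pieces, on each of which the values of $y_l$ have diameter at most $D/2$.

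Start from diameter 2 and iterate $T$ times. We find that $\mathcal Y=y_T(\mathcal B)$ has an $\varepsilon$-net $\mathcal N_0\subset\mathcal Y$ with $\log|\mathcal N_0|\le C\rho T$. Since $y_T$ is 2-Lipschitz, for each $j\ge1$ there is also an $\varepsilon2^{-j}$-net $\mathcal N_j\subset\mathcal Y$ with $|\mathcal N_j|\le(5\cdot2^j/\varepsilon)^d$.

**Step 4: the remaining layers.** Let $G(y)=F_L\circ\cdots\circ F_{T+1}(A_{T+1}y)$. This is a network in normal form with first matrix $A_{T+1}/2$ and input $2y$. Apply the sampling scheme of Section 4.2 to obtain $\hat G$, and set
$$
q=\max\{1,\log|\mathcal N_0|\},\qquad q'=d\log_2(5/\varepsilon).
$$
For large $C_0$, both $k\ge600q\rho/\varepsilon^2$ and $k\ge600q'\rho$ hold. Use Theorem 2(a) with $(q,\tau)=(q,\varepsilon^2)$ and Theorem 2(b) with $(q,\tau)=(q',1)$. For all $y,y'\in\mathcal Y$, we obtain
$$
\big(\mathbb E\|\hat G(y)-G(y)\|^{2q}\big)^{1/(2q)}\le6\varepsilon,\qquad
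\big(\mathbb E\|\hat G(y)-\hat G(y')\|^{2q'}\big)^{1/(2q')}\le3\|y-y'\|.
$$
The first inequality gives
$$
\mathbb E\max_{y\in\mathcal N_0}\|\hat G(y)-G(y)\|\le6\varepsilon\,|\mathcal N_0|^{1/(2q)}\le C\varepsilon.
$$
For $j\ge1$, assign to each $y\in\mathcal N_j$ a parent $\pi_j(y)\in\mathcal N_{j-1}$ within distance $\varepsilon2^{1-j}$. Since $|\mathcal N_j|^{1/(2q')}\le2^{(j+1)/2}$, the second inequality gives
$$
\sum_{j\ge1}\mathbb E\max_{y\in\mathcal N_j}\|\hat G(y)-\hat G(\pi_j(y))\|\le\sum_{j\ge1}3\varepsilon\,2^{1-j}\,2^{(j+1)/2}\le C\varepsilon.
$$
Every point of $\bigcup_j\mathcal N_j$ is within $2\varepsilon$ of its ancestor in $\mathcal N_0$, and $G$ is 2-Lipschitz. This union is dense in $\mathcal Y$, and $\hat G$ is continuous. Therefore
$$
\mathbb E\sup_{y\in\mathcal Y}\|\hat G(y)-G(y)\|\le C\varepsilon.
$$
Fix a realization satisfying this bound. Then $\hat G\circ y_T$ has the required size and uniform error at most $C\varepsilon$. ∎

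### A.2 Proof of Theorem 4

**(a)** We start with $L=1$. Let $X\sim N(0,I_\rho)$, so that $\mathbb V(X)=\rho$. Let $m\in[2k,3k]$ be a multiple of $\rho$.

Form $V\in\mathbb R^{m\times\rho}$ by stacking $m/\rho$ independent uniformly random orthogonal matrices. Two rows from different blocks have inner product larger than $\rho^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt\rho/2}$. Since $m\le3\rho^A$, for large $\rho$ we can fix $V$ so that every off-diagonal entry of $K=VV^\top$ is at most $\rho^{-1/4}$ in absolute value. Let $j=4A+4$. For $\rho\ge6$, Gershgorin's theorem shows that the entrywise power $K^{\circ j}$ satisfies $K^{\circ j}\succeq I/2$.

Let $h_n$ be the coefficients of the ReLU in the orthonormal Hermite basis. For $n\ge2$, they equal $\mathrm{He}_{n-2}(0)/\sqrt{2\pi\,n!}$, which is nonzero for even $n$. All entrywise powers of $K$ are positive semidefinite, so
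$$
\operatorname{Cov}(\sigma(VX))=\sum_{n\ge1}h_n^2K^{\circ n}\succeq\tfrac12h_j^2I .
$$
Take zero biases, $W_0=\sqrt{\rho/m}\,V$ and $W_1=\operatorname{diag}(1,a,\dots,a)$, where $a^2=(\rho-1)/(m-1)\ge\rho/(2m)$. Both matrices have operator norm 1 and stable rank $\rho$. Moreover,
$$
\operatorname{Cov}(f(X))\succeq\frac{h_j^2\rho^2}{4m^2}I_m.
$$
The values of $g$ lie in an affine subspace of dimension at most $k$. Hence
$$
\mathbb E\|g(X)-f(X)\|^2\ge(m-k)\frac{h_j^2\rho^2}{4m^2}\ge\frac{h_j^2}{24}\cdot\frac\rho k\,\mathbb V(X).
$$

For $L>1$, prepend $L-1$ ReLU layers with weights $I_\rho$. Use the biases to add $M>0$ to every coordinate before these layers and to subtract it afterwards. The resulting network computes $f(\max\{x,-M\})$, with the maximum taken coordinatewise. This converges to $f$ in mean square as $M\to\infty$. For large $M$, the lower bound therefore holds for all $g$ with half the constant.

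**(b)** Let $m=2k$ and $a=\sqrt{(\rho-1)/m}\le1$. On inputs $(x_0,\dots,x_m)$, take zero biases, $W_0=\operatorname{diag}(1,aI_m)$, $W_1=m^{-1/2}(0,1,\dots,1)$, and $W_l=1$ for $l\ge2$. Then
$$
f(x)=\frac a{\sqrt m}\sum_{i=1}^m\sigma(x_i).
$$
The first layer of $g$ is constant on a subspace $E\subset\{x_0=0\}$ of dimension at least $m-k=m/2$, and hence so is $g$. A vertex $v$ of the polytope $\{v\in E:\|v\|_\infty\le1\}$ has at least $m/2$ coordinates equal to $\pm1$. The point $x=v/\sqrt m$ lies in the unit ball, and
$$
f(x)+f(-x)=\frac am\|v\|_1\ge\frac a2.
$$
Since $f(0)=0$ and $g(x)=g(-x)=g(0)$, the error at one of these three points is at least $a/8\ge\frac1{16}\sqrt{\rho/k}$. ∎

### A.3 Proof of Corollary 3

Let $Z_l$ and $\hat Z_l$ be the original and pruned inputs of block $l$, with $Z_1=\hat Z_1=X$. Define $\Phi_l$ as in the proof of Theorem 1. Put
$$
\alpha=\frac{s_l}{1+s_l},\qquad W=\frac{W_l}{\|W_l\|},\qquad\phi(y)=\frac{\sigma(V_ly+b_l)}{\|V_l\|}.
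$$
The block equals $(1+s_l)F$, where $F(y)=(1-\alpha)y+\alpha W\phi(y)$ is 1-Lipschitz. Let $H=\phi(\hat Z_l)$ and $D=\mathbb V(H)-\mathbb V(WH)$. By convexity and $\mathbb V(H)\le\mathbb V(\hat Z_l)$,
$$
\mathbb V(F(\hat Z_l))\le(1-\alpha)\mathbb V(\hat Z_l)+\alpha\mathbb V(WH)\le\mathbb V(\hat Z_l)-\alpha D.
$$
Replace $WH$ by $A(H)$ from Lemma 1, with $k=\lceil2\alpha\rho_l(1+\varepsilon^{-2})\rceil$. Unbiasedness gives
$$
\frac{\mathbb E_A\Phi_{l+1}}{(1+s_l)^2}\le\Phi_l-\varepsilon^2\alpha D+(1+\varepsilon^2)\frac{2\alpha^2\rho_l}{k}D\le\Phi_l .
$$
Fix a realization for which $\Phi_{l+1}$ is at most its average, and iterate from $\Phi_1=\varepsilon^2\mathbb V(X)$. Block $l$ keeps at most $2\lceil\rho_l\rceil-1+k\le6\rho_l+2\alpha\rho_l/\varepsilon^2$ neurons. ∎
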